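\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\betahat}{\widehat{\beta}}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Tilting the Explainer: A Short Analysis of Tabular LIME}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LIME is a widely used method for explaining individual predictions of a black-box model. Garreau and von Luxburg showed that, for tabular data and a linear model, its output concentrates around an explicit vector. We give a short proof of their theorem, including its numerical constants. Once the weights are absorbed into the sampling distribution, the limit can be read off a conditional expectation, and the error bound follows from one scalar tail inequality and the normal equations. No matrix is inverted and no eigenvalue is estimated. The same argument bounds the error in the stronger $\ell_1$ norm, with fewer samples.
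\end{abstract}

\section{Introduction}

\subsection{Guarantees for local explanations}

An explanation of a prediction is useful only if one knows what it measures and how much of it is noise. Both questions arise for \textbf{LIME} \citep{RSG16}, which explains a model near a given instance by fitting a simple surrogate to randomly drawn examples.

\citet{GL20a}, hereafter GvL, answered them for tabular data and a linear model. They found the limit of the surrogate's coefficients and gave a sample size that guarantees a prescribed accuracy. Their proof has eleven intermediate statements. It computes an expected covariance matrix and response vector entry by entry, inverts the matrix, and then controls the perturbation of the inverse.

\subsection{Contributions}

We prove the same theorem with three short lemmas.
\begin{enumerate}
\item We identify the limiting surrogate as a \textbf{conditional expectation} under a tilted Gaussian law. Its closed form then takes one integral in one variable.
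\item We bound the error with \textbf{one scalar tail inequality}, applied to the normal equations. Beyond basic probability, the only result we quote is Hoeffding's lemma.
\item We recover the theorem \textbf{with its original constants}, and improve on it. The norm becomes $\ell_1$, the intercept of the model leaves the bound, and the explicit factor $d^5$ in the sample size becomes $d^2$.
\end{enumerate}

Section~\ref{sec:setting} fixes the setting and reviews earlier work. The theorem is stated in Section~\ref{sec:main}, compared with the original in Section~\ref{sec:consequences}, and proved in full in Section~\ref{sec:proof}.

\section{Tabular LIME: Setting and notation}
\label{sec:setting}

\subsection{Intuition}

To explain a model $f:\R^d\to\R$ at an instance $\xi$, tabular LIME cuts each axis into bins and draws new examples. It records, coordinate by coordinate, whether an example lies in the same bin as $\xi$. It then regresses $f$ on these binary features, giving more weight to examples close to $\xi$.

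Gaussian examples with Gaussian weights behave like unweighted examples from another Gaussian, shifted towards $\xi$. Under this second law the coordinates are still independent, so they can be treated one at a time.

\subsection{Assumptions and notation}

We work in the setting of GvL. The symbol $\norm{\cdot}$ denotes the Euclidean norm.

\paragraph{Sampling.}
The examples $x_1,\ldots,x_n$ are independent with law $\mathcal N(\mu,\sigma^2 I_d)$, where $\sigma>0$.

\paragraph{Discretization.}
Each axis is cut into $p\geq 2$ bins at the quantiles of this law. Let $q_{j-}<q_{j+}$ be the endpoints of the bin containing $\xi_j$. At most one of them is infinite. Set $z_j(x):=1$ if the $j$th coordinate of $x$ lies in this bin, and $z_j(x):=0$ otherwise. With $z_0:=1$, write $z:=(z_0,\ldots,z_d)^\top$.

\paragraph{Weights.}
For a bandwidth $\nu>0$, the weight of $x_i$ and the weighted average of a function $g$ are
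\[
\pi_i:=\exp\left(-\frac{\norm{x_i-\xi}^2}{2\nu^2}\right)\in(0,1],
\qquad
\Qhat[g]:=\frac{\sum_{i=1}^n\pi_i\,g(x_i)}{\sum_{i=1}^n\pi_i}.
\]

\paragraph{Surrogate model.}
LIME returns a weighted least squares solution. Normalizing the weights does not change the minimizers, so
\begin{equation}
\label{eq:lime}
\betahat\in\operatorname*{arg\,min}_{v\in\R^{d+1}}\ \Qhat\bigl[(f-v^\top z)^2\bigr].
\end{equation}

\subsection{Related work}

\paragraph{Analyses of LIME.}
The limit vector and the theorem reproved here are due to GvL. \citet{GL20b} treat more general bins, weights and models, and recover the linear formula as a special case. \citet{MG21} and \citet{GM21} treat text and images. \citet{A21} study an unweighted variant without discretization, and express its limit through covariances. The concentration proofs in these papers, like that of \citet{TTL23}, share the plan of GvL: control a covariance matrix and a response vector separately, then perturb a matrix inverse. We know of no earlier proof of the theorem that avoids this plan.

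\paragraph{Origin of the tools.}
Absorbing weights into the sampling law is the basic identity of importance sampling. It was applied to LIME by \citet[Section~3.2]{TTL23}, who use it to design a different sampler. We use it to analyze the original one. Tail bounds for averages such as $\Qhat[g]$ are also known. For bounded $g$, \citet[Theorem~8]{C22} obtain one by treating numerator and denominator separately. Our Lemma~\ref{lem:tail} treats them together, using Chernoff's method and the convexity inequality of \citet{H63}. Centering the normal equations at the population solution is standard in random design regression; see for instance \citet{HKZ14}. Symmetrization and diagonal dominance, which underlie our last two steps, are classical.

\section{Concentration of the coefficients of the surrogate model}
\label{sec:main}

The statement involves the parameters\footnote{GvL print $\tilde\sigma$ in place of $\tilde\sigma^2$ in this definition. Their computations use the value given here; see their Remark~11.1.}
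\[
\tilde\mu:=\frac{\nu^2\mu+\sigma^2\xi}{\nu^2+\sigma^2},
\qquad
\tilde\sigma^2:=\frac{\nu^2\sigma^2}{\nu^2+\sigma^2},
\qquad
C_d:=\left(\frac{\tilde\sigma}{\sigma}\right)^{d}\exp\left(-\frac{\norm{\xi-\mu}^2}{2(\nu^2+\sigma^2)}\right).
\]
Let $\varphi_j$ be the density of $\mathcal N(\tilde\mu_j,\tilde\sigma^2)$, extended by $\varphi_j(\pm\infty)=0$, and set
\[
\alpha_j:=\int_{q_{j-}}^{q_{j+}}\varphi_j(w)\,\mathrm dw,
\qquad
\theta_j:=\tilde\sigma^2\bigl(\varphi_j(q_{j+})-\varphi_j(q_{j-})\bigr),
\qquad
A_d:=\max_{1\leq j\leq d}\frac{1}{\alpha_j(1-\alpha_j)}.
\]
These are the quantities that carry the same names in GvL. Note that $0<\alpha_j<1$, $A_d\geq 4$, $0<C_d\leq 1$ and $\tilde\sigma\leq\sigma$.

\begin{theorem}[Concentration of the coefficients]
\label{th:main}
Let $f(x)=a^\top x+b$, and define $\beta\in\R^{d+1}$ by
\begin{equation}
\label{eq:beta}
\beta_0:=f(\tilde\mu)+\sum_{j=1}^d\frac{a_j\theta_j}{1-\alpha_j},
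\qquad
\beta_j:=\frac{-a_j\theta_j}{\alpha_j(1-\alpha_j)}\quad(1\leq j\leq d).
\end{equation}
Let $\eta\in(0,1)$ and suppose that
\begin{equation}
\label{eq:threshold}
n\geq\frac{12\,d^2A_d^2}{C_d}\log\frac{8d^2}{\eta}.
\end{equation}
Then, with probability greater than $1-\eta$, the minimizer in Eq.~\eqref{eq:lime} is unique and
\begin{equation}
\label{eq:bound}
\norm{\betahat-\beta}\leq\norm{\betahat-\beta}_1
\leq 16\,dA_d\,\tilde\sigma\norm{\nabla f}\sqrt{\frac{\log(8d^2/\eta)}{C_d\,n}}.
\end{equation}
\end{theorem}

All features of $\xi$ equal $1$, so the surrogate predicts $\hat f(\xi)=\sum_{j=0}^d\betahat_j$ there. This is within $\norm{\betahat-\beta}_1$ of $\sum_{j=0}^d\beta_j$. Summing the entries of Eq.~\eqref{eq:beta} therefore gives Corollary~3.1 of GvL, with explicit constants.

\begin{corollary}[Prediction of the surrogate at $\xi$]
On the event of Theorem~\ref{th:main},
\[
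\Bigl|\hat f(\xi)-f(\tilde\mu)+\sum_{j=1}^d\frac{a_j\theta_j}{\alpha_j}\Bigr|
\leq 16\,dA_d\,\tilde\sigma\norm{\nabla f}\sqrt{\frac{\log(8d^2/\eta)}{C_d\,n}}.
\]
\end{corollary}

\section{Consequences of the theorem}
\label{sec:consequences}

\paragraph{The original statement.}
The precise form of the main result of GvL, their Theorem~10.1, asserts that $\norm{\betahat-\beta}\leq\varepsilon$ with probability greater than $1-\eta$ whenever $n\geq\max(N_1,N_2,N_3)$, where
\begin{gather*}
N_1=\frac{288\norm{\nabla f}^2\sigma^2d^2A_d^2}{\varepsilon^2C_d^2}\log\frac{12d}{\eta},
\qquad
N_2=\frac{18\,d^2A_d^2}{C_d^2}\log\frac{24d^2}{\eta},\\
N_3=\frac{648\,d^5A_d^4\bigl(3f(\tilde\mu)^2+\tilde\sigma^2\norm{\nabla f}^2\bigr)}{C_d^2\,\varepsilon^2}\log\frac{24d^2}{\eta}.
\end{gather*}
Theorem~\ref{th:main} gives this conclusion as soon as
\begin{equation}
\label{eq:sample-size}
n\geq\frac{d^2A_d^2}{C_d}\max\left(12,\ \frac{256\,\tilde\sigma^2\norm{\nabla f}^2}{\varepsilon^2}\right)\log\frac{8d^2}{\eta}.
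\end{equation}
Since $C_d\leq1\leq A_d$, the first of these two requirements is at most $N_2$ and the second is at most $N_3$. Hence \textbf{their theorem follows for every $\varepsilon>0$ and every $\eta\in(0,1)$}.

\paragraph{The simplified statement.}
Theorem~3.1 of GvL abbreviates their Theorem~10.1 to
\[
\norm{\betahat-\beta}\lesssim\max\bigl(\sigma\norm{\nabla f},\,f(\tilde\mu)+\tilde\sigma\norm{\nabla f}\bigr)\sqrt{\frac{\log(1/\eta)}{n}},
\]
leaving implicit the constants (including those inside the logarithm) and the lower bound on $n$. Eq.~\eqref{eq:bound} has this form, with the smaller prefactor $\tilde\sigma\norm{\nabla f}$. A lower bound of order $\log(1/\eta)$ on $n$ cannot be dropped. Indeed, with probability $p^{-n}$ every example has $z_1=1$, and the set of minimizers is then unbounded.

\paragraph{Dependence on the parameters.}
The factor $d^5A_d^4/C_d^2$ in $N_3$ is replaced by $d^2A_d^2/C_d$ in Eq.~\eqref{eq:sample-size}. For fixed $\nu$ and $\sigma$, the constant $C_d$ is exponentially small in $d$, so saving one power of it matters. The term $f(\tilde\mu)$ disappears. This is natural, since adding a constant to $f$ shifts $\betahat_0$ and $\beta_0$ by the same amount.

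\paragraph{Two steps of the original proof.}
Our argument also bypasses two steps of GvL that need repair as printed. First, the proofs of their Lemmas~8.4 and~9.3 pass from entrywise bounds to norm bounds without a dimensional factor. Second, the tail bound of their Lemma~9.3 tends to $0$ as $a\to0$, although $\frac bn\sum_i\pi_i$ still fluctuates when $b\neq0$. Eq.~\eqref{eq:sample-size} shows that their theorem is nevertheless correct with the stated constants.

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

\paragraph{Outline.}
Let $X\sim\mathcal N(\tilde\mu,\tilde\sigma^2I_d)$ and $Z:=z(X)$, and write $Q[g]:=\E[g(X)]$. We first show that $\beta^\top Z$ is the conditional expectation of $f(X)$ given $Z$. We then show that $\Qhat[g]$ is close to $Q[g]$ for each function $g$ that occurs in the normal equations. Under $Q$, each slope has an equation of its own, and this gives the bound.

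\paragraph{The tilted law.}
We begin with the link between the examples and $X$.

\begin{lemma}[Tilting]
\label{lem:tilt}
\textup{(i)} For every measurable $g\geq0$, we have $\E[\pi_i\,g(x_i)]=C_d\,Q[g]$.

\textup{(ii)} The variables $Z_1,\ldots,Z_d$ are independent Bernoulli variables with means $\alpha_1,\ldots,\alpha_d$, and $\E[f(X)\mid Z]=\beta^\top Z$.
\end{lemma}

\begin{proof}
(i) Completing the square gives
\[
\frac{\norm{x-\xi}^2}{\nu^2}+\frac{\norm{x-\mu}^2}{\sigma^2}
=\frac{\norm{x-\tilde\mu}^2}{\tilde\sigma^2}+\frac{\norm{\xi-\mu}^2}{\nu^2+\sigma^2}.
\]
So the weight times the density of $x_i$ equals $C_d$ times the density of $X$.

(ii) The coordinates $X_j$ are independent, and $Z_j$ is the indicator that $X_j$ lies in a bin of probability $\alpha_j$. Since $(w-\tilde\mu_j)\varphi_j(w)=-\tilde\sigma^2\varphi_j'(w)$, integration over this bin gives $\E[(X_j-\tilde\mu_j)Z_j]=-\theta_j$. As $X_j-\tilde\mu_j$ is centered, $\E[(X_j-\tilde\mu_j)(1-Z_j)]=\theta_j$. By independence,
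\[
\E[X_j-\tilde\mu_j\mid Z]
=-\frac{\theta_j}{\alpha_j}Z_j+\frac{\theta_j}{1-\alpha_j}(1-Z_j)
=\frac{\theta_j}{1-\alpha_j}-\frac{\theta_j}{\alpha_j(1-\alpha_j)}Z_j .
\]
Multiply by $a_j$, sum over $j$, and add $f(\tilde\mu)$.
\end{proof}

\paragraph{Weighted averages.}
For $c\geq0$, call a function $g$ \emph{$c$-sub-Gaussian} if
\[
Q\bigl[e^{\lambda(g-Q[g])}\bigr]\leq e^{\lambda^2c^2/2}\qquad\text{for all }\lambda\in\R .
\]

\begin{lemma}[Tail bound]
\label{lem:tail}
If $g$ is $c$-sub-Gaussian and $0<t\leq1$, then
\[
\mathbb P\Bigl(\bigl|\Qhat[g]-Q[g]\bigr|>ct\Bigr)<2e^{-C_dnt^2/3}.
\]
\end{lemma}

\begin{proof}
If $c=0$, then $g$ is constant almost everywhere and the probability is zero. Otherwise we may assume that $Q[g]=0$ and $c=1$. The function $u:=t(g-t)$ then satisfies
\[
Q[e^u]\leq e^{-t^2/2}\leq(1+t^2/2)^{-1}\leq1-t^2/3 .
\]
Since $\pi_i\in[0,1]$, convexity of the exponential and Lemma~\ref{lem:tilt}(i) give
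\[
\E\bigl[e^{\pi_iu(x_i)}\bigr]
\leq\E\bigl[1-\pi_i+\pi_ie^{u(x_i)}\bigr]
=1-C_d+C_d\,Q[e^u]
\leq1-C_dt^2/3 .
\]
Now $\Qhat[g]>t$ holds exactly when $\sum_i\pi_iu(x_i)>0$. By Markov's inequality for the exponential of this sum, this has probability at most $(1-C_dt^2/3)^n<e^{-C_dnt^2/3}$. The same applies to $-g$.
\end{proof}

\paragraph{The residual.}
Define the residual, the centered features and the standard deviation of $f(X)$ by
\[
r:=f-\beta^\top z,
\qquad
y_0:=1,\quad y_j:=z_j-\alpha_j\ \ (1\leq j\leq d),
\qquad
s:=\tilde\sigma\norm{a}.
\]

\begin{lemma}[The residual is sub-Gaussian]
\label{lem:residual}
For $0\leq j\leq d$, we have $Q[y_jr]=0$, and $y_jr$ is $2s$-sub-Gaussian.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tilt}(ii), $\E[r(X)\mid Z]=0$, so $Q[y_jr]=0$. Let $X'$ be a conditionally independent copy of $X$ given $Z$. Set $Y:=y_j(X)=y_j(X')$ and $D:=f(X)-f(X')$. Then $\E[D\mid X]=r(X)$, and exchanging $X$ and $X'$ shows that $YD$ is symmetric. Jensen's inequality, this symmetry, and $\abs{Y}\leq1$ give, in turn,
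\[
Q\bigl[e^{\lambda y_jr}\bigr]\leq\E\bigl[e^{\lambda YD}\bigr]=\E[\cosh(\lambda YD)]\leq\E[\cosh(\lambda D)].
\]
Finally, $\lambda D$ is the average of $2\lambda(f(X)-f(\tilde\mu))$ and $-2\lambda(f(X')-f(\tilde\mu))$, each of which has law $\mathcal N(0,4\lambda^2s^2)$. Convexity of $\cosh$ yields $\E[\cosh(\lambda D)]\leq e^{2\lambda^2s^2}$.
\end{proof}

\paragraph{Concluding the proof.}
Hoeffding's lemma states that a function with values in an interval of length $\ell$ is $\ell/2$-sub-Gaussian (\citealp{H63}; \citealp[Lemma~2.2]{BLM13}). For $j\geq1$, the product $y_jz_k$ takes values in $[-\alpha_j,1-\alpha_j]$, so it is $1/2$-sub-Gaussian. Set
\[
t:=\sqrt{\frac{3\log(8d^2/\eta)}{C_d\,n}},
\]
so that Eq.~\eqref{eq:threshold} reads $dA_dt\leq1/2$. In particular $t\leq 1$. By Lemmas~\ref{lem:tail} and~\ref{lem:residual} and a union bound over $(d+1)^2\leq4d^2$ functions, with probability greater than $1-\eta$,
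\begin{equation}
\label{eq:event}
\begin{aligned}
\bigl|\Qhat[y_jr]\bigr|&\leq2st &&(0\leq j\leq d),\\
\bigl|\Qhat[y_jz_k]-Q[y_jz_k]\bigr|&\leq t/2 &&(1\leq j\leq d,\ 0\leq k\leq d).
\end{aligned}
\end{equation}

Assume that Eq.~\eqref{eq:event} holds. Let $\betahat$ be any minimizer and $\delta:=\betahat-\beta$. The normal equations say that $f-\betahat^\top z=r-\delta^\top z$ is orthogonal under $\Qhat$ to $z_0,\ldots,z_d$, and hence to each $y_j$. That is,
\begin{equation}
\label{eq:normal}
\sum_{k=0}^d\Qhat[y_jz_k]\,\delta_k=\Qhat[y_jr]\qquad(0\leq j\leq d).
\end{equation}
For $j\geq1$, Lemma~\ref{lem:tilt}(ii) shows that $Q[y_jz_k]$ vanishes if $k\neq j$, and equals $\alpha_j(1-\alpha_j)\geq1/A_d$ if $k=j$. Eqs.~\eqref{eq:event} and~\eqref{eq:normal} thus give
\[
\abs{\delta_j}\leq A_d\Bigl(2st+\frac t2\norm{\delta}_1\Bigr)\qquad(1\leq j\leq d).
\]
For $j=0$, the coefficient of $\delta_0$ in Eq.~\eqref{eq:normal} is $1$ and the others lie in $[0,1]$, so $\abs{\delta_0}\leq2st+\sum_{j=1}^d\abs{\delta_j}$. Adding these bounds,
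\[
\norm{\delta}_1\leq2st+2\sum_{j=1}^d\abs{\delta_j}\leq(2+4dA_d)\,st+dA_dt\,\norm{\delta}_1 .
\]
Since $dA_dt\leq1/2$ and $dA_d\geq4$, we obtain
\[
\norm{\delta}_1\leq(4+8dA_d)\,st\leq9\,dA_d\,st .
\]
This implies Eq.~\eqref{eq:bound}, because $9\sqrt3<16$. The minimizers form a nonempty affine subspace, which we have just shown to be bounded, so there is exactly one. \qed

\section{Conclusion and future directions}

For a linear model, tabular LIME estimates the conditional expectation of the model given the binary features, under a Gaussian law tilted towards the instance. This description yields both the formula of Garreau and von Luxburg and their finite-sample guarantee.

We have kept their setting: a linear model, Gaussian examples, Euclidean weights and no regularization. Lemma~\ref{lem:tail} uses only that the weights lie in $(0,1]$, and the last step uses only that the features are independent under the tilted law and that the products $y_jr$ are centered and sub-Gaussian. It would be interesting to find an equally short argument for the default text and image versions of LIME, whose weights do not factor over the features. We also leave open the optimal dependence on $A_d$ in Eq.~\eqref{eq:sample-size}.

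\end{document}
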